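\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gr}{\mathcal{G}}

\begin{document}

\title{On the duality gap in translation invariant linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gale's example of a duality gap can be written with finitely many linear
inequalities, repeated at each point of $\N$. We consider such programs on
$\N^{d}$ and $\Z^{d}$, with rational coefficients and without boundary
conditions. For $d\geq3$ we show that the duality gap functions of affine
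families of costs with primal value zero are exactly the nonnegative convex
functions with effectively analytic epigraph. In particular, the gap of a
single operator need not be a Borel function of the cost. For $d=2$ we prove
that both the consistency of the dual problem and the absence of a gap are
undecidable.
\end{abstract}

\section{Introduction}

The subject of this paper is the linear programming problem

\medskip(P$_{c,b}$) \ minimize $\ \sum_{n\in D}\langle x(n),c\rangle$ \ s.t.
\ $x\geq0$, $Ax=b$,

\medskip\noindent together with the dual problem

\medskip(P$_{c,b}^{\ast}$) \ maximize $\ \sum_{n\in D}\langle b(n),y(n)\rangle$
\ s.t. \ $\sum_{\omega\in\Omega}A_{\omega}^{T}y(n+\omega)\leq c$ \ for all
$n\in D$.

\medskip\noindent Here $D$ is $\N^{d}$ or $\Z^{d}$, with
$\N:=\{0,1,\ldots\}$, the set $\Omega\subset\N^{d}$ is finite, the $A_{\omega}$
are matrices of a common size, and $c$ is a vector. The vector-valued functions
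$x$ and $b$ have finite support in $D$,
$(Ax)(n):=\sum_{\omega}A_{\omega}x(n-\omega)$, and $y$ is an arbitrary function
on $D$. This is the dual pair of \cite{Zal22} for spaces of generalized finite
sequences with their convex core topologies. We call it \emph{translation
invariant}: the same inequalities are imposed on $y$ at every point, and none of
them marks an origin or a boundary. As in \cite{ViKiTaYe16,Zal22}, the values of
the two problems are denoted by $\varphi(c,b)$ and $\psi(c,b)$, and
$g:=\varphi-\psi$ is the \emph{duality gap function}. We allow $g=\infty$ when
$\varphi$ is finite and the dual problem is inconsistent.

\smallskip The dual problem in Gale's example (\cite{VanWet68},
\cite[Sect.\ 3.4.1]{AndNas87}) asks to maximize $y_{1}$ subject to $y_{1}\leq1$
and $ky_{1}+y_{2}\leq0$ for $k\geq1$. With $w(n):=(n+1)y_{1}+y_{2}$ and the
forward difference $\Delta$, it becomes translation invariant on $\N$:

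\medskip maximize $\ \Delta w(0)$ \ s.t. \ $\Delta^{2}w=0$, $\ \Delta w\leq1$,
$\ w\leq0$.

\medskip\noindent Any finite set of these constraints permits the value $1$,
while all of them together give $0$. Vinh, Kim, Tam and Yen \cite{ViKiTaYe16}
studied how Gale's gap varies with the data, and Z\u{a}linescu
\cite[Prop.\ 8]{Zal22} completed their analysis by a formula: for nonnegative
costs $(\beta_{k})$ the gap is $\max\{0,\beta_{0}-\liminf_{k}\beta_{k}/k\}$. We
ask whether the gap can be determined for all translation invariant programs,
and what it can be.

\smallskip There are reasons to expect a simple answer. A bounded feasible $y$
can be averaged to a constant one. Systems of linear difference
\emph{equations} with constant coefficients are handled by Gr\"{o}bner bases in
every dimension \cite{Obe90}. For $D=\N$, the inconsistency of
(P$_{c,b}^{\ast}$) is the termination problem for linear constraint loops over
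the reals \cite{BeGeOuWo25}, recently proved decidable in \cite{KarOua26} and
\cite{Loops26}. The undecidability theorems for tilings \cite{Ber66,Har85} and
for polynomial difference equations \cite{PoScWi20} use nonconvex constraints;
we know of no earlier result of this kind for translation invariant linear
inequalities in real unknowns.

\smallskip We show that for $d\geq3$ translation invariance restricts nothing.
The sets of parameters for which a rational invariant system is solvable are
exactly the convex effectively analytic sets (Theorem \ref{t-sets}), and the
gap functions of families with primal value zero are exactly the nonnegative
convex functions whose epigraphs are such sets (Theorem \ref{t-gap}). For each
$m$, one operator produces all nonnegative convex Borel functions on $\R^{m}$
along affine families of real costs (Corollary \ref{c-univ}). We also determine
all the numbers which are gaps of rational programs (Corollary \ref{c-num}). For
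$d=2$ a different construction shows that dual consistency and the absence of a
gap are undecidable (Theorem \ref{t-two}). Thus dual consistency on $\N^{d}$ is
decidable only for $d=1$. Both constructions use the mechanism of Gale's example
to prescribe the behaviour of $y$ at infinity. Translations are invisible there,
and so an origin can be marked.

\smallskip We now fix the terminology. A \emph{field} is a real or vector-valued
function on $D$. We set $\Delta_{e}w(n):=w(n+e)-w(n)$ for $e\in\N^{d}$, and
$\Delta_{i}:=\Delta_{e_{i}}$, where $(e_{i})$ is the standard basis. An
\emph{invariant system} with parameter $\theta\in\R^{m}$ is the constraint
system $A^{\ast}y\leq c_{\theta}$ of (P$_{c_{\theta},b}^{\ast}$), where the
$A_{\omega}$ are rational and $\theta\mapsto c_{\theta}$ is affine with rational
coefficients. Equations, bounds on absolute values and membership in rational
polyhedra are used as abbreviations. The system \emph{represents}
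$K\subset\R^{m}$ if it has a solution on $\Z^{d}$ for $\theta\in K$, and no
solution on $\N^{d}$ for $\theta\notin K$; then $K$ is
\emph{$d$-representable}. Since solutions can be restricted, $K$ is the set of
parameters for which the system is solvable, for both choices of $D$. A
$d$-representable set is also $(d+1)$-representable.

\smallskip A set $K\subset\R^{m}$ is \emph{effectively analytic}, or
$\Sigma_{1}^{1}$, if it is the projection of a subset of $\R^{m}\times\N^{\N}$
whose complement is the union of a computable sequence of basic open sets.
Equivalently, an algorithm assigns to each nonempty finite word $w$ over $\N$ a
set $B_{w}$, either empty or a compact box with rational vertices, such that
\begin{equation}
B_{wi}\subset B_{w},\qquad\operatorname{diam}B_{w}\leq2^{-|w|},\qquad
K=\bigcup\nolimits_{\alpha\in\N^{\N}}\bigcap\nolimits_{k\geq1}B_{\alpha|k}.
\label{e-suslin}
\end{equation}
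(Let a word list an initial segment of the second coordinate together with
nested boxes, and discard it once these are found to lie in the complement.) We
use the following standard facts \cite{Mos09}. The class $\Sigma_{1}^{1}$ is
closed under finite unions and intersections, under both quantifiers over $\N$,
and under existential quantifiers over $\R$ and $\R^{\N}$. It contains a
non-Borel subset of $[0,1]$, and a subset of $\N$ which is complete for many-one
reductions. It also contains a subset of $[0,1]\times\R^{m}$ having every
analytic subset of $\R^{m}$ among its sections.

\section{Gale's example as a growth condition}

The free variable $y_{2}$ of Gale's example turns a family of inequalities into
a bound on a rate of growth. We need the following version of this device. Let
$k\in\N$ and $e,e^{\prime}\in\N^{d}$, with $e\notin\R e^{\prime}$. For a real
field $w$, let $\Gr^{k}(w;e,e^{\prime})$ denote the constraints
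\[
w\leq G,\qquad\Delta_{e^{\prime}}G=0,\qquad\Delta_{e}^{k}G\leq C,\qquad
\Delta_{e}C\leq0,
\]
where $G$ and $C$ are new fields at each use. By $\Gr^{k}(\pm w;e,e^{\prime})$
we mean these constraints for both signs and for all components of $w$.

\begin{lemma}
\label{l-growth}\emph{(i)} If $\Gr^{k}(w;e,e^{\prime})$ holds on $\N^{d}$, then
for each $n\in\N^{d}$ there is $M$ such that
$w(n+te+je^{\prime})\leq M(1+t^{k})$ for all $t,j\in\N$.

\emph{(ii)} Let $w$ be a real field on $\Z^{d}$. Assume that, for each $n$, the
number $\overline{w}(t):=\sup_{j\in\Z}w(n+te+je^{\prime})$ is finite for all
$t\in\Z$, and that $\overline{w}(t)\leq Mt^{k}$ for some $M=M(n)$ and all large
positive $t$. Then $\Gr^{k}(w;e,e^{\prime})$ holds on $\Z^{d}$ for suitable $G$
and $C$.
\end{lemma}

Proof. (i) The $k$-th differences of $t\mapsto G(n+te)$ are at most $C(n)$ for
$t\in\N$. Sum $k$ times, and use the invariance of $G$ along $e^{\prime}$.

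(ii) On each coset $n+\Z e+\Z e^{\prime}$ we take $G$ and $C$ depending only on
$t$. Set $G(t):=Mt^{k}$ for large $t$ and $G(t):=\overline{w}(t)$ otherwise.
Then $C(t):=\sup_{\tau\geq t}\Delta^{k}G(\tau)$ is finite and nonincreasing.
\hfill$\square$

\medskip A \emph{finite subsystem} consists of finitely many of the scalar
inequalities, each at one point of $D$.

\begin{lemma}
\label{l-hide}Every $d$-representable set is represented in dimension $d$ by a
system whose finite subsystems are solvable for all values of the parameter.
\end{lemma}

Proof. Write the given system as $A^{\ast}y\leq\sum_{i=0}^{m}\theta_{i}c^{i}$,
with $\theta_{0}:=1$. Introduce fields $w_{i}$, and fields $\lambda_{i}$, $M$
whose first differences are all required to vanish, and consider
\[
A^{\ast}y\leq\sum\nolimits_{i=0}^{m}\lambda_{i}c^{i},\qquad
\Delta_{1}w_{i}=\lambda_{i}-\theta_{i},\qquad|w_{i}|\leq M\qquad(0\leq i\leq m).
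\]
Every solution on $\N^{d}$ has $\lambda_{i}=\theta_{i}$, and every solution of
the given system extends by $\lambda_{i}:=\theta_{i}$, $w_{i}:=M:=0$. So the
same set is represented. A finite subsystem is solved by $y:=0$,
$\lambda_{i}:=0$, $w_{i}(n):=-\theta_{i}n_{1}$ and a large $M$.
\hfill$\square$

\begin{proposition}
\label{p-gap}Let $K\subset\R^{m}\times\R$ be $d$-representable. Then there are
rational $A$, $b$ and a rational affine map $\theta\mapsto c_{\theta}$ such
that, for both choices of $D$ and all $\theta\in\R^{m}$, the problem
\emph{(P}$_{c_{\theta},b}$\emph{)} has optimal solutions and
\[
\varphi(c_{\theta},b)=0,\qquad g(c_{\theta},b)=\inf\{\eta\geq0\mid(\theta
,\eta)\in K\}.
\]
The dual problem has optimal solutions if this infimum is attained.
\end{proposition}

Proof. In the system given by Lemma \ref{l-hide}, replace the last parameter by
an unknown constant field $\eta$, add the constraint $\eta\geq0$, and maximize
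$-\eta(0)$. The value of this dual problem is the opposite of the stated
infimum. Restricting the support of $x$ to a finite set gives a finite linear
program, whose dual has a finite subsystem as its constraints. As soon as that
subsystem contains $\eta(0)\geq0$, its value is $0$, because it has a solution
with $\eta=0$. By finite-dimensional duality the restricted primal problem
attains the value $0$. Hence $\varphi(c_{\theta},b)=0$, and this value is
attained. \hfill$\square$

\section{On the duality gap function in three dimensions}

We first describe a convex $\Sigma_{1}^{1}$ set by countably many inequalities
for a null sequence, then by finitely many inequalities with boundary
conditions. The main step is the removal of the boundary conditions and of the
convergence requirement.

\begin{lemma}
\label{l-normal}Let $K\subset\R^{m}$ be convex and effectively analytic. There
is a computable sequence $(\ell_{j})_{j\in\N}$ of linear forms on $\R^{\N}$,
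each with finitely many nonzero coefficients, all integers, such that
$\theta\in K$ if and only if there exists $u\in\R^{\N}$ with
\begin{equation}
(u_{0},\ldots,u_{m})=(1,\theta),\qquad\ell_{j}(u)\leq0\ \ (j\in\N),\qquad
u_{i}\rightarrow0. \label{e-normal}
\end{equation}
\end{lemma}

Proof. Take $(B_{w})$ as in (\ref{e-suslin}), and a computable bijection $\#$
from the finite words onto $\N$ with $\#\emptyset=0$. The coordinates of $u$ are
the entries of vectors $r_{w,n}\in\R\times\R^{m}$, where $w$ is a word and
$n\in\N$, listed in a computable order starting with $r_{\emptyset,0}$. Set
$\xi_{w}=(\mu_{w},\zeta_{w}):=2^{\#w}r_{w,0}$. The inequalities
$\ell_{j}(u)\leq0$ express that
\[
2^{\#w}r_{w,n}=\xi_{w}-\sum\nolimits_{i<n}\xi_{wi},\qquad\xi_{w}\in
\{0\}\cup\R_{+}(\{1\}\times B_{w})\ \text{ if }w\neq\emptyset.
\]

If $\theta\in\bigcap_{k}B_{\alpha|k}$, take $\xi_{w}:=(1,\theta)$ for the initial
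segments $w$ of $\alpha$, and $\xi_{w}:=0$ otherwise. For each $w$, only finitely
many $r_{w,n}$ are nonzero, and these equal $2^{-\#w}(1,\theta)$. Hence
(\ref{e-normal}) holds.

Conversely, (\ref{e-normal}) gives $\xi_{w}=\sum_{i}\xi_{wi}$ for all $w$. So
there is a Borel probability measure $\mu$ on $\N^{\N}$ giving mass $\mu_{w}$ to
the cylinder $[w]$. It is carried by the closed set of those $\alpha$ for which
all $B_{\alpha|k}$ are nonempty. On this set
$\bigcap_{k}B_{\alpha|k}=\{\pi(\alpha)\}$ defines a continuous map $\pi$ into
$K$. For $w\neq\emptyset$ and $k\geq|w|$, the vector $\zeta_{w}$ is the
absolutely convergent sum of the $\zeta_{w^{\prime}}$ over the extensions
$w^{\prime}$ of length $k$, and
$|\zeta_{w^{\prime}}-\int_{[w^{\prime}]}\pi\,d\mu|\leq2^{-k}\mu_{w^{\prime}}$.
Hence $\zeta_{w}=\int_{[w]}\pi\,d\mu$. Summing over the words of length one, we
get
\begin{equation}
h(\theta)=\int h\circ\pi\,d\mu\quad\text{for every affine }h\text{ with }
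h\circ\pi\geq0\text{ a.e.} \label{e-bary}
\end{equation}
Let $L$ be an affine subspace of least dimension such that $\pi\in L$ a.e. By
(\ref{e-bary}), $\theta\in L$. If $\theta\notin K$, there is an affine $h$, not
identically zero on $L$, with $h(\theta)=0$ and $h\geq0$ on $K\cap L$. Then
$h\circ\pi=0$ a.e.\ by (\ref{e-bary}), contradicting the choice of $L$.
\hfill$\square$

\medskip The end of this proof is the classical argument showing that a
finite-dimensional convex set contains the barycenters of the measures it
carries \cite{RubWes58}.

\smallskip For $J\subset\{1,\ldots,r\}$ set
$\N_{J}:=\{a\in\N^{r}\mid a_{i}=0$ for $i\notin J\}$. A \emph{boundary system}
for a vector-valued function $v$ on $\N^{r}$ is a finite list of conditions
\begin{equation}
\sum\nolimits_{\omega}\langle\lambda_{\omega},v(a+\omega)\rangle\leq
\gamma(\theta)\quad\text{for all }a\in\N_{J}. \label{e-face}
\end{equation}
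Here $J$ depends on the condition, $\omega$ runs over a finite subset of
$\N^{r}$, the vectors $\lambda_{\omega}$ and the affine function $\gamma$ are
rational, and $\gamma=0$ unless $J=\emptyset$. A solution is \emph{null} if its
first component $u$ satisfies $u(a)\rightarrow0$ as $|a|\rightarrow\infty$.

\begin{lemma}
\label{l-face}Let $K\subset\R^{m}$ be convex and effectively analytic. There is
a boundary system which has a bounded null solution for $\theta\in K$, and no
null solution, bounded or not, for $\theta\notin K$.
\end{lemma}

Proof. We use a counter machine \cite{Min67} which can toss a fair coin. It has
finitely many states $q$, and counters $a\in\N^{r}$. Each state carries one
instruction, to which we associate equations for the unknown
$v=(u,(v_{q})_{q})$:
\[
\begin{array}{ll}
\text{increase }a_{i}\text{ and go to }q^{\prime}: & v_{q}(a)=v_{q^{\prime}}(a+e_{i});\\[2pt]
\text{if }a_{i}=0\text{ go to }q^{\prime}, & v_{q}(a)=v_{q^{\prime}}(a)\ \text{ when }a_{i}=0,\\
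\qquad\text{else decrease }a_{i}\text{ and go to }q^{\prime\prime}: & v_{q}(a+e_{i})=v_{q^{\prime\prime}}(a);\\[2pt]
\text{toss the coin and go to }q^{\prime}\text{ or }q^{\prime\prime}: & 2v_{q}(a)=v_{q^{\prime}}(a)+v_{q^{\prime\prime}}(a);\\[2pt]
\text{halt with sign }\varepsilon_{q}\in\{-1,0,1\}: & v_{q}(a)=\varepsilon_{q}u(a).
\end{array}
\]
Counter machines compute all computable functions, so we can choose a machine
which acts as follows when started in the state $q_{0}$ with $a=je_{1}$. It
computes the coefficients $\ell_{ji}$ of the form $\ell_{j}$ from Lemma
\ref{l-normal} and an integer $k$ with $2^{k}\geq\sum_{i}|\ell_{ji}|$, and it
tosses $k$ coins. For each $i$, on $|\ell_{ji}|$ of the outcomes it halts with
$a=ie_{1}$ and with the sign of $\ell_{ji}$. On the remaining outcomes it halts
with sign $0$. We complete the boundary system by
\[
v_{q_{0}}(je_{1})\leq0\ \ (j\in\N),\qquad\big(u(0),u(e_{1}),\ldots
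,u(me_{1})\big)=(1,\theta).
\]

The computation tree from $(q_{0},je_{1})$ is finite, so every solution has
$v_{q_{0}}(je_{1})=2^{-k}\sum_{i}\ell_{ji}u(ie_{1})$. Thus a null solution gives
(\ref{e-normal}), whence $\theta\in K$. Conversely, given (\ref{e-normal}), set
$u(ie_{1}):=u_{i}$ and $u:=0$ off the first axis. Let $v_{q}(a)$ be the expected
payoff of the machine started at $(q,a)$, where halting at
$(q^{\prime},a^{\prime})$ pays $\varepsilon_{q^{\prime}}u(a^{\prime})$ and an
infinite run pays $0$. This is a bounded null solution. \hfill$\square$

\begin{theorem}
\label{t-sets}Let $d\geq3$, let $D$ be $\N^{d}$ or $\Z^{d}$, and let
$K\subset\R^{m}$. The following assertions are equivalent:

\emph{(i)} $K$ is convex and effectively analytic;

\emph{(ii)} $K$ is $d$-representable;

\emph{(iii)} $K$ is the set of parameters for which some invariant system is
solvable on $D$.
\end{theorem}

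Proof. The implication (ii) $\Rightarrow$ (iii) is clear. Under (iii), $K$ is the
projection of a subset of $\R^{m}\times\R^{\N}$ defined by a computable sequence
of linear inequalities, and so (i) holds. Assume (i), and take the boundary
system from Lemma \ref{l-face}. It is enough to prove (ii) for $d=3$.

\smallskip\emph{Step 1: functions of one variable.} Let $p_{1},\ldots,p_{r}$ be
the first $r$ primes, and set
\[
N(a):=\prod\nolimits_{i}p_{i}^{a_{i}},\qquad E_{J}:=\{1/N(a)\mid a\in\N_{J}\},
\qquad E:=E_{\{1,\ldots,r\}}.
\]
Consider a function $\Phi=(V,(h_{J})_{J})$ of a real variable $s$, where $V$ has
as many components as $v$, the first being called $U$, and each $h_{J}$ is real.
We ask that, for all $s$,
\begin{gather}
\sum\nolimits_{\omega}N(\omega)^{2}\big\langle\lambda_{\omega},V(s/N(\omega
))\big\rangle\leq\gamma(\theta)+h_{J}(s)\quad\text{for each condition
(\ref{e-face})},\label{e-f1}\\
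h_{J}(s/p_{i})\leq h_{J}(s)\ \ (i\in J),\qquad h_{J}(1)\leq0,\label{e-f2}
\end{gather}
and that
\begin{equation}
U(s)=o(s^{2})\quad\text{as }s\rightarrow0. \label{e-f3}
\end{equation}

If $\Phi$ satisfies (\ref{e-f1})--(\ref{e-f3}) on the positive rationals, then
$\theta\in K$. Indeed, $h_{J}\leq0$ on $E_{J}$ by (\ref{e-f2}), and so
$v(a):=N(a)^{2}V(1/N(a))$ is a null solution of the boundary system. (Recall
that $\gamma\neq0$ occurs only when $\N_{J}=\{0\}$.)

If $\theta\in K$, then (\ref{e-f1})--(\ref{e-f3}) have a bounded Lipschitz
solution on $\R$. To see this, take a bounded null solution $v$ and set
$V(1/N(a)):=v(a)/N(a)^{2}$. For positive integers $N<N^{\prime}$ one has
$1/N-1/N^{\prime}\geq1/(2N^{2})$, so $V$ is Lipschitz on $E$. Extend it affinely
between consecutive points of $E$, by $0$ for $s\leq0$, and by $V(1)$ for
$s\geq1$. The ratio of two consecutive points of $E$ is at most $2$, hence
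(\ref{e-f3}) holds. The left side of (\ref{e-f1}) is bounded and Lipschitz, and
it is at most $\gamma(\theta)$ on $E_{J}$. Therefore (\ref{e-f1}) holds for
$h_{J}(s):=L\min\{1,\operatorname{dist}(s,E_{J})\}$ with $L$ large. Finally,
(\ref{e-f2}) holds because $1\in E_{J}$ and $p_{i}^{-1}E_{J}\subset E_{J}$ for
$i\in J$.

\smallskip\emph{Step 2: the invariant system.} Write the points of $\Z^{3}$ as
$(n_{1},n_{2},t)$. Let $N$ run over the finite set consisting of $1$, the $p_{i}$
and the $N(\omega)$. The unknowns are fields $\mathbf{\Phi}$ and
$\mathbf{\Phi}^{N}$, whose components are named like those of $\Phi$, a real
field $H$, and a real field $\Gamma$ for each condition (\ref{e-face}). The
constraints are
\begin{gather}
\Delta_{1}\mathbf{\Phi}=0,\quad\Delta_{2}\mathbf{\Phi}^{N}=0,\quad\Gr^{4}
(\pm\mathbf{\Phi};e_{3},e_{2}),\quad\Gr^{3}\big(\pm(\mathbf{\Phi}^{N}
-\mathbf{\Phi});e_{3},Ne_{1}+e_{2}\big),\label{e-s0}\\
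\Delta_{1}\Gamma=\Delta_{2}\Gamma=0,\quad\Delta_{3}^{4}\Gamma=24\gamma
(\theta),\quad\sum\nolimits_{\omega}N(\omega)^{2}\big\langle\lambda_{\omega
},\mathbf{V}^{N(\omega)}\big\rangle\leq\Gamma+\mathbf{h}_{J}^{1},\label{e-s1}\\
\mathbf{h}_{J}^{p_{i}}\leq\mathbf{h}_{J}^{1}\ \ (i\in J),\qquad\Gr^{3}
(\mathbf{h}_{J};e_{2}+e_{3},0),\label{e-s2}\\
\Delta_{1}^{3}H=\Delta_{3}^{3}H=0,\qquad2H(\cdot+e_{2})=H,\qquad\Gr^{4}
(\pm\mathbf{U}^{1}-H;e_{1},e_{3}). \label{e-s3}
\end{gather}

\smallskip\emph{Step 3: a solution on $\Z^{3}$ for $\theta\in K$.} With the
bounded Lipschitz function $\Phi$ of Step 1, set
\[
\mathbf{\Phi}:=t^{4}\Phi\Big(\frac{n_{2}}{t}\Big),\qquad\mathbf{\Phi}^{N}
:=t^{4}\Phi\Big(\frac{n_{1}}{Nt}\Big),\qquad\Gamma:=\gamma(\theta)t^{4},\qquad
H:=2^{-n_{2}}n_{1}^{2}t^{2},
\]
all these fields being $0$ for $t=0$. The constraints which do not involve $\Gr$
follow from these formulas, (\ref{e-f1}) and (\ref{e-f2}). For some constant
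$L^{\prime}$ we have
\[
|\mathbf{\Phi}|\leq L^{\prime}t^{4},\qquad|\mathbf{\Phi}^{N}-\mathbf{\Phi}|\leq
L^{\prime}|n_{1}-Nn_{2}|\,|t|^{3},\qquad\mathbf{h}_{J}\leq L^{\prime}
|n_{2}-t|\,|t|^{3}.
\]
Since $U$ is bounded and satisfies (\ref{e-f3}), for each $k\in\Z$ there is
$M_{k}\geq0$ such that $|U(s)|\leq2^{-k}s^{2}+M_{k}s^{4}$ on $\R$. Hence
$|\mathbf{U}^{1}|-H\leq M_{n_{2}}n_{1}^{4}$. By these four estimates, Lemma
\ref{l-growth}(ii) applies to the four growth conditions.

\smallskip\emph{Step 4: a solution on $\N^{3}$ forces $\theta\in K$.} We use
Lemma \ref{l-growth}(i) throughout. Let $t\rightarrow\infty$ along the
factorials, so that $st\in\N$ eventually for each rational $s>0$. By
(\ref{e-s0}), $t^{-4}\mathbf{\Phi}(n_{2},t)$ is bounded for $t\geq1$. Passing to
a diagonal subsequence, we may assume that
\[
\Phi(s):=\lim t^{-4}\mathbf{\Phi}(st,t)
\]
exists for all rational $s>0$. The last condition in (\ref{e-s0}), at the points
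$(st,st/N,t)$, gives $t^{-4}\mathbf{\Phi}^{N}(st,t)\rightarrow\Phi(s/N)$.
Moreover, $t^{-4}\Gamma(t)\rightarrow\gamma(\theta)$. So (\ref{e-s1}) and the
first part of (\ref{e-s2}) yield (\ref{e-f1}) and the first part of
(\ref{e-f2}). The second part of (\ref{e-s2}) gives
$\mathbf{h}_{J}(t,t)\leq M(1+t^{3})$, whence $h_{J}(1)\leq0$.

By (\ref{e-s3}), $H=2^{-n_{2}}P(n_{1},t)$, where $P$ is a polynomial of degree
at most two in each variable. Let $\rho$ be its coefficient of $n_{1}^{2}t^{2}$.
For each $k\in\N$, the growth condition in (\ref{e-s3}) at $n=(0,k,0)$ provides
$M_{k}$ such that
\[
|\mathbf{U}^{1}(n_{1},t)|\leq2^{-k}P(n_{1},t)+M_{k}(1+n_{1}^{4})\qquad
(n_{1},t\in\N).
\]
Hence $|U(s)|\leq2^{-k}\rho s^{2}+M_{k}s^{4}$ for all rational $s>0$. As $k$ is
arbitrary, (\ref{e-f3}) holds. By Step 1, $\theta\in K$. \hfill$\square$

\medskip In the rest of this section $d\geq3$, and $D$ is $\N^{d}$ or $\Z^{d}$.

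\begin{theorem}
\label{t-gap}For $f:\R^{m}\rightarrow[0,\infty]$ the following assertions are
equivalent:

\emph{(i)} $f$ is convex and $\operatorname{epi}f$ is effectively analytic;

\emph{(ii)} there are rational $A$, $b$ and a rational affine map
$\theta\mapsto c_{\theta}$ such that $\varphi(c_{\theta},b)=0$ and
$g(c_{\theta},b)=f(\theta)$ for all $\theta\in\R^{m}$.

Moreover, in \emph{(ii)} one can arrange that both problems have optimal
solutions whenever $f(\theta)<\infty$.
\end{theorem}

Proof. Under (i), apply Theorem \ref{t-sets} and Proposition \ref{p-gap} to
$\operatorname{epi}f$. Under (ii), $f(\theta)\leq\eta$ if and only if for each
$k\in\N$ there is $y$ with $A^{\ast}y\leq c_{\theta}$ and
$-\langle b,y\rangle\leq\eta+2^{-k}$. This condition defines a convex
$\Sigma_{1}^{1}$ set. \hfill$\square$

\medskip With real costs, the effectiveness assumption can be dropped and the
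operator can be fixed.

\begin{corollary}
\label{c-univ}For each $m$ there are rational $A$ and $b$ with the following
property. For every convex $f:\R^{m}\rightarrow[0,\infty]$ with analytic
epigraph, in particular for every convex Borel $f\geq0$, there is a real affine
map $\theta\mapsto c_{\theta}$ such that $\varphi(c_{\theta},b)=0$ and
$g(c_{\theta},b)=f(\theta)$ for all $\theta\in\R^{m}$.
\end{corollary}

Proof. Take a $\Sigma_{1}^{1}$ set $\mathcal{U}\subset[0,1]\times\R^{m+1}$ whose
sections $\mathcal{U}_{\lambda}$ include all analytic sets. By
Carath\'{e}odory's theorem,
$K:=\operatorname{conv}\{(\lambda,\lambda^{2},z)\mid(\lambda,z)\in\mathcal{U}\}$
is $\Sigma_{1}^{1}$. By strict convexity of $\lambda\mapsto\lambda^{2}$, its
section over $(\lambda,\lambda^{2})$ is
$\operatorname{conv}\mathcal{U}_{\lambda}$. Apply Theorem \ref{t-sets} and
Proposition \ref{p-gap} to $K$, and fix $\lambda$ such that
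$\mathcal{U}_{\lambda}=\operatorname{epi}f$. \hfill$\square$

\begin{corollary}
\label{c-borel}There are rational $A$, $b$ and a rational affine map
$\theta\mapsto c_{\theta}$ such that, for all $\theta$ in the closed unit disc,
both problems have optimal solutions and $g(c_{\theta},b)\in\{0,1\}$, while the
set where the gap vanishes is not Borel. The set of its rational points is
$\Sigma_{1}^{1}$-complete.
\end{corollary}

Proof. Take the union of a non-Borel $\Sigma_{1}^{1}$ subset of $[-2,-1]$ and a
$\Sigma_{1}^{1}$-complete subset of $\N$, and let $T$ be its image in the unit
circle under $s\mapsto(1-s^{2},2s)/(1+s^{2})$. Let $f$ be $0$ on the open disc
and on $T$, $1$ on the rest of the circle, and $\infty$ elsewhere. Then $f$
satisfies condition (i) of Theorem \ref{t-gap}. \hfill$\square$

\medskip A function obtained from continuous functions by countably many
suprema, infima and limits is Borel. Hence the formula of
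\cite[Prop.\ 8]{Zal22} has no analogue of this kind for the operator of
Corollary \ref{c-borel}.

\begin{corollary}
\label{c-num}A number $\gamma\in[0,\infty[$ is the duality gap of a translation
invariant program with rational data if and only if the set
$\{r\in\Q\mid r>\gamma\}$ is $\Sigma_{1}^{1}$.
\end{corollary}

Proof. A finite gap is less than $r$ if and only if there are feasible $x$ and
$y$ whose objective values differ by less than $r$, and this is a
$\Sigma_{1}^{1}$ condition. Conversely, $\eta\geq\gamma$ if and only if every
rational $r>\eta$ satisfies $r>\gamma$. So Theorem \ref{t-gap} applies to the
constant function $\gamma$; take $\theta=0$. \hfill$\square$

\medskip For instance, $\pi$ is such a gap, and so is $\sum_{k\in T}2^{-k}$ for
every arithmetical set $T\subset\N$, such as the halting set.

\section{On the duality gap in two dimensions}

The proof of Theorem \ref{t-sets} needs one coordinate for the scale and two for
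comparing $\Phi(s)$ with $\Phi(s/N)$. In the plane we use differential
constraints in $s$ instead. We choose them so that their solution has to switch
at every point $2^{-k}$. Such an accumulation of switching points is the
chattering phenomenon of Fuller \cite{Ful60}; for its occurrence under state
constraints see Robbins \cite{Rob80}.

\smallskip Identify $\mathbb{C}$ with the Euclidean plane, and set
$I_{k}:=[2^{-k-1},2^{-k}]$ for $k\in\Z$. Define
$\overline{W}:\R\rightarrow\mathbb{C}$ by $\overline{W}(s):=0$ for $s\leq0$,
\[
\overline{W}(s):=\frac{s^{2}}{2}-\frac{3s}{5}+\frac{5}{34}+\ii\Big(\frac{s}{5}
-\frac{3}{34}\Big)\ \ (s\in I_{0}),\qquad\overline{W}(s/2)=\frac{\ii}{4}
\overline{W}(s)\ \ (s>0).
\]
(The bar does not denote conjugation.) The values and derivatives at the ends of
$I_{0}$ are
\[
\overline{W}(1)=\frac{8+19\ii}{170},\quad\overline{W}{}^{\prime}(1)=\frac{2+\ii}
{5},\quad\overline{W}(\tfrac{1}{2})=\frac{-19+8\ii}{680},\quad\overline
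{W}{}^{\prime}(\tfrac{1}{2})=\frac{-1+2\ii}{10}.
\]
So $\overline{W}$ is well defined and of class $C^{1}$, and
$\overline{W}{}^{\prime\prime}=\ii^{k}$ inside $I_{k}$. Set $\kappa:=17/150$ and
$s_{k}:=2^{-k}\cdot15/17$. As $s$ increases through $I_{0}$, the quotient
$\operatorname{Re}\overline{W}(s)/s^{2}$ increases from $-19/170$ to $8/170$,
while
\[
0<\frac{\operatorname{Im}\overline{W}(s)}{s^{2}}=\kappa-\frac{3}{34}
\Big(\frac{1}{s}-\frac{17}{15}\Big)^{2}.
\]
Since $19/170<\kappa$, it follows that
\begin{equation}
|\operatorname{Re}\overline{W}(s)|,\ |\operatorname{Im}\overline{W}(s)|\leq\kappa
s^{2}\ \ (s\geq0),\qquad\big\langle\ii^{k-1},\overline{W}(s_{k})\big\rangle
=-\kappa s_{k}^{2}\ \ (k\in\N). \label{e-touch}
\end{equation}

Let $R\subset[0,1]^{m}\times[0,1]^{m}$ be a rational polytope. An \emph{orbit}
is a sequence with $(z_{k},z_{k+1})\in R$ for all $k$, and $K(R)$ is the set of
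the initial points of the orbits $(z_{k})_{k\in\N}$. We consider functions
$Y=(W,S)$, with values in $\mathbb{C}\times\R$, and $Z=(Z_{0},\ldots,Z_{3})$,
where each $Z_{j}$ has values in $\R\times\R^{m}$ and $j$ is taken modulo $4$.
Let $\Pi_{j}$ be the polytope of the values of $(Y^{\prime\prime},Z^{\prime})$
for which
\[
W^{\prime\prime}=\ii^{j},\quad S^{\prime\prime}=2,\quad Z_{j}^{\prime}
=2(1,z),\quad Z_{j+1}^{\prime}=-(1,\widetilde{z}),\quad Z_{j+2}^{\prime}
=Z_{j+3}^{\prime}=0
\]
with $(z,\widetilde{z})\in R$, and set
$\Pi:=\operatorname{conv}(\{0\}\cup\Pi_{0}\cup\cdots\cup\Pi_{3})$. Our control
system, for $Y^{\prime}$ and $Z$ Lipschitz, is
\begin{gather}
(Y^{\prime\prime},Z^{\prime})\in\Pi\quad\text{a.e.},\label{e-c1}\\
|\operatorname{Re}W|,\ |\operatorname{Im}W|\leq\kappa S,\qquad Z_{j}\in
\R_{+}(\{1\}\times[0,1]^{m}),\label{e-c2}\\
Y(1)=(\overline{W}(1),1),\qquad Y^{\prime}(1)=(\overline{W}{}^{\prime}(1),2),\qquad
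Z(1)=((1,\theta),0,0,0). \label{e-c3}
\end{gather}

\begin{lemma}
\label{l-clock}\emph{(i)} If $\theta=z_{0}$ for an orbit $(z_{k})_{k\in\Z}$, then
$(\ref{e-c1})$--$(\ref{e-c3})$ have a solution on $\R$.

\emph{(ii)} If $(\ref{e-c1})$--$(\ref{e-c3})$ have a solution on $[0,1]$, then
$\theta\in K(R)$.
\end{lemma}

Proof. (i) Take $Y:=0$ and $Z:=0$ for $s\leq0$. On $I_{k}$ take
$Y:=(\overline{W},s^{2})$,
\[
Z_{k}:=(2s-2^{-k})(1,z_{k}),\qquad Z_{k+1}:=(2^{-k}-s)(1,z_{k+1}),\qquad
Z_{k+2}:=Z_{k+3}:=0,
\]
and use (\ref{e-touch}).

(ii) Since $S^{\prime\prime}\leq2$, (\ref{e-c3}) gives $S(s)\leq s^{2}$. By
(\ref{e-c2}), (\ref{e-touch}) and Taylor's formula at $1$,
\[
0\leq\big\langle\ii^{k-1},W(s_{k})-\overline{W}(s_{k})\big\rangle=\int_{0}^{1}
(s-s_{k})^{+}\big\langle\ii^{k-1},W^{\prime\prime}-\overline{W}{}^{\prime\prime}
\big\rangle\,ds\qquad(k\in\N).
\]
Hence, for $\beta\in{}]0,1[$,
\begin{equation}
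\int_{0}^{1}\big\langle\sigma,W^{\prime\prime}-\overline{W}{}^{\prime\prime}
\big\rangle\,ds\geq0,\qquad\text{where }\ \sigma(s):=\sum_{k\geq0}\beta^{k}
\ii^{k-1}(s-s_{k})^{+}. \label{e-cert}
\end{equation}
The function $\sigma$ is affine on $[\frac{1}{2},s_{0}]$ and on $[s_{0},1]$, and
$\sigma(s/2)=\frac{\ii\beta}{2}\sigma(s)$ for $s\in[0,1]$. Summing geometric
series, we find
\[
\sigma(s_{0})=\frac{15\beta}{17(1-\ii\beta)(2-\ii\beta)},\qquad\sigma
(1)=\frac{13\beta-4\ii}{17(1-\ii\beta)(2-\ii\beta)}.
\]
The argument of $\sigma(1)$ tends to $-\pi/2$ as $\beta\rightarrow0$, and it
exceeds $-\pi/4$ for $\beta=4/13$. Choose $\beta\in{}]0,4/13[$ such that it
equals $-\pi/4$. Then $\arg\sigma(\frac{1}{2})=\pi/4$, and
$0<\arg\sigma(s_{0})<3\beta/2<\pi/4$. Therefore $|\arg\sigma|<\pi/4$ inside
$I_{0}$, and $|\arg(\ii^{-k}\sigma)|<\pi/4$ inside $I_{k}$ for $k\in\N$. At these
points $\overline{W}{}^{\prime\prime}=\ii^{k}$ is the only maximizer of
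$\langle\sigma,\cdot\rangle$ on $\operatorname{conv}\{\pm1,\pm\ii\}$, a square
which contains $W^{\prime\prime}$. By (\ref{e-cert}),
$W^{\prime\prime}=\ii^{k}$ a.e.\ on $I_{k}$, and so
$(Y^{\prime\prime},Z^{\prime})\in\Pi_{k}$ a.e.\ on $I_{k}$.

Assume that at $s=2^{-k}$ one has $Z_{k}=2^{-k}(1,z_{k})$, the other three
components of $Z$ being $0$; this is true for $k=0$ with $z_{0}:=\theta$. The
mean of $(Y^{\prime\prime},Z^{\prime})$ over $I_{k}$ lies in $\Pi_{k}$, so it
corresponds to some $(z,\widetilde{z})\in R$. At $s=2^{-k-1}$ we get
$Z_{k}=2^{-k}(0,z_{k}-z)$ and $Z_{k+1}=2^{-k-1}(1,\widetilde{z})$. By
(\ref{e-c2}), $z=z_{k}$. Thus the assumption holds for $k+1$ with
$z_{k+1}:=\widetilde{z}$, and $(z_{k})_{k\in\N}$ is an orbit. \hfill$\square$

\begin{proposition}
\label{p-plane}For every rational polytope
$R\subset[0,1]^{m}\times[0,1]^{m}$, the set $K(R)$ is $2$-representable.
\end{proposition}

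Proof. We may assume that every orbit extends to one indexed by $\Z$. Indeed,
replace $R$ by the convex hull of
$\{((z,0),(\widetilde{z},0))\mid(z,\widetilde{z})\in R\}$ and
$\{(0,1)\}\times[0,1]^{m+1}$, and $\theta$ by $(\theta,0)$. The orbits starting
at $(\theta,0)$ are those of $R$, and any of them can be preceded by the constant
sequence $(0,1)$.

Write the points of $\Z^{2}$ as $(n,t)$, and let $Y(1)$, $Y^{\prime}(1)$, $Z(1)$
stand for the data in (\ref{e-c3}). We ask that the fields $\mathbf{Y}$,
$\mathbf{Z}$ satisfy (\ref{e-c2}) at every point and that, with auxiliary fields
$P_{1},P_{2},P_{3}$,
\begin{gather*}
(\Delta_{1}^{2}\mathbf{Y},-\Delta_{1}\mathbf{Z})\in\Pi,\qquad\Delta_{2}^{2}
P_{1}=2Y(1),\quad\Delta_{2}P_{2}=Y^{\prime}(1),\quad\Delta_{2}P_{3}=Z(1),\\
\Gr^{1}(\pm(\mathbf{Y}-P_{1});e_{2},0),\quad\Gr^{0}(\pm(\Delta_{1}\mathbf{Y}
+P_{2});e_{2},0),\quad\Gr^{0}(\pm(\mathbf{Z}-P_{3});e_{2},0).
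\end{gather*}
By Lemma \ref{l-growth}, the constraints involving the $P_{i}$ imply that, for
each fixed $n$ and $t\rightarrow+\infty$,
\begin{equation}
\mathbf{Y}=t^{2}Y(1)+O(t),\qquad\Delta_{1}\mathbf{Y}=-tY^{\prime}(1)+O(1),\qquad
\mathbf{Z}=tZ(1)+O(1). \label{e-asym}
\end{equation}
Conversely, if (\ref{e-asym}) holds for all $n\in\Z$, these constraints can be
satisfied on $\Z^{2}$.

Let $\theta\in K(R)$, and take $(Y,Z)$ from Lemma \ref{l-clock}(i). Set
$\mathbf{Y}:=0$ and $\mathbf{Z}:=0$ for $t\leq0$, and
\[
\mathbf{Y}(n,t):=t^{2}Y\Big(1-\frac{n}{t}\Big),\qquad\mathbf{Z}(n,t):=t\int
_{0}^{1}Z\Big(1-\frac{n+\tau}{t}\Big)d\tau\qquad(t\geq1).
\]
Then $(\Delta_{1}^{2}\mathbf{Y},-\Delta_{1}\mathbf{Z})(n,t)$ is the mean of
$(Y^{\prime\prime},Z^{\prime})(1-(n+\tau+\tau^{\prime})/t)$ over
$(\tau,\tau^{\prime})\in[0,1]^{2}$, so it belongs to $\Pi$. The conditions
(\ref{e-c2}) are preserved, since they place $Y$ and $Z$ separately in closed
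convex cones. Finally, (\ref{e-asym}) holds because $Y^{\prime}$ and $Z$ are
Lipschitz.

Conversely, take a solution on $\N^{2}$. For $t\geq1$ define $(Y_{t},Z_{t})$ on
$[0,1]$ by (\ref{e-c3}) and
\[
(Y_{t}^{\prime\prime},Z_{t}^{\prime})(s):=(\Delta_{1}^{2}\mathbf{Y},-\Delta
_{1}\mathbf{Z})\big(\lfloor t(1-s)\rfloor,t\big)\in\Pi.
\]
Using (\ref{e-asym}) for $n=0$ and the boundedness of $\Pi$, summation gives
\[
Y_{t}(1-n/t)=t^{-2}\mathbf{Y}(n,t)+O(1/t),\qquad Z_{t}(1-n/t)=t^{-1}
\mathbf{Z}(n,t)+O(1/t)
\]
uniformly for $0\leq n\leq t$. A subsequence of
$(Y_{t}^{\prime\prime},Z_{t}^{\prime})$ converges weakly$^{\ast}$ in $L^{\infty}$
to a function with values in $\Pi$. Along it, $(Y_{t},Z_{t})$ converges uniformly
to a solution of (\ref{e-c1})--(\ref{e-c3}) on $[0,1]$. By Lemma
\ref{l-clock}(ii), $\theta\in K(R)$. \hfill$\square$

\medskip It remains to find a suitable $R$. We put the values of counters on a
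parabola, so that they cannot be imitated by convex combinations. A parabola is
used for a related purpose by Monniaux \cite{Mon19}.

\begin{lemma}
\label{l-machine}There is a rational polytope $R$ for which membership of
rational points in $K(R)$ is undecidable.
\end{lemma}

Proof. Consider machines with finitely many states $q$ and configurations
$(q,a,a^{\prime})$, where $a,a^{\prime}\in\N$. One state is halting, and in the
other states the transitions are
\[
(q,a,a^{\prime})\rightarrow(\delta(q),a-1,a^{\prime}+\nu(q))\ \text{ if }a\geq1,
\qquad(q,0,a^{\prime})\rightarrow(\delta_{0}(q),a^{\prime},0),
\]
with $\nu(q)\in\N$. Starting from $(q,N,0)$, one pass of such a machine can
multiply $N$ by a prime $p$. By cycling through $p$ states, a pass can also copy
$N$ and branch on $N\bmod p$, or divide a multiple of $p$ by $p$. Coding counters
as exponents of primes, these machines simulate all counter machines
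\cite[Ch.\ 14]{Min67}. Fix one for which halting from a given configuration is
undecidable.

Let $T$ be the triangle with vertices $(0,0)$, $(\frac{1}{2},0)$, $(1,1)$, and let
$L:=\operatorname{diag}(\frac{1}{3},\frac{1}{9})$. Then $LT\subset T$, and
$\rho_{a}:=(3^{-a},9^{-a})\in T$ for $a\in\N$. The \emph{code} of
$(q,a,a^{\prime})$ is $(e_{q},\rho_{a},\rho_{a^{\prime}})$. Let $R$ be the convex
hull of the pairs of the following two kinds, where $q$ is not halting and
$\xi,\zeta\in T$:
\[
\big((e_{q},L\xi,\zeta),(e_{\delta(q)},\xi,L^{\nu(q)}\zeta)\big),\qquad
\big((e_{q},\rho_{0},\zeta),(e_{\delta_{0}(q)},\zeta,\rho_{0})\big).
\]
The codes of an infinite run form an orbit. We prove the converse.

Set $\ell_{k}(\xi):=1-2\cdot3^{k}\xi_{1}+9^{k}\xi_{2}$, and apply $\ell_{k}$ to a
triple through its middle component. Then $\ell_{k}(\rho_{a})=(3^{k-a}-1)^{2}$ and
$\ell_{0}\geq0$ on $T$. For $k\geq1$,
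\[
\ell_{k-1}(\xi)=\ell_{k}(L\xi),\qquad\max\nolimits_{T}\ell_{k-1}=\max
\{1,(3^{k-1}-1)^{2}\}<\ell_{k}(\rho_{0}).
\]
Hence $\ell_{k-1}(\widetilde{z})\leq\ell_{k}(z)$ for $(z,\widetilde{z})\in R$,
and equality is possible only for convex combinations of pairs of the first
kind.

Let $(z_{k})_{k\in\N}$ be an orbit, $z_{0}$ being the code of $(q,a,a^{\prime})$.
Then
\[
0=\ell_{a}(z_{0})\geq\ell_{a-1}(z_{1})\geq\cdots\geq\ell_{0}(z_{a})\geq0,
\]
so the first $a$ steps use only pairs of the first kind. The vectors $e_{q}$ are
the vertices of a simplex, and the pairs of a given kind with a given $q$ form
the graph of an affine map on a convex set. By induction, $z_{1},\ldots,z_{a}$
are the codes of the next $a$ configurations. The middle component of $z_{a}$ is
$\rho_{0}=(1,1)$, while the points of $LT$ have first coordinate at most $1/3$.
So the next step uses only pairs of the second kind, and $z_{a+1}$ is the code of
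the next configuration. Repeating the argument, we see that the machine never
halts. \hfill$\square$

\begin{theorem}
\label{t-two}Let $D$ be $\N^{2}$ or $\Z^{2}$.

\emph{(i)} There is a rational operator $A$ for which no algorithm decides,
given a rational vector $c$, whether the system $A^{\ast}y\leq c$ has a solution
on $D$.

\emph{(ii)} No algorithm decides, given rational $A$, $c$ and $b$, whether
$g(c,b)=0$. This remains true for the programs in which both problems have
optimal solutions, $\varphi(c,b)=1$ and $\psi(c,b)\in\{0,1\}$.
\end{theorem}

Proof. (i) follows from Proposition \ref{p-plane} and Lemma \ref{l-machine}. By
Lemma \ref{l-hide}, we may assume that all finite subsystems of the systems
$A^{\ast}y\leq c$ used in this reduction are solvable.

(ii) For such a system, introduce an unknown constant field $\lambda$, and
maximize $\lambda(0)$ subject to $A^{\ast}y\leq\lambda c$ and
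$0\leq\lambda\leq1$. The pair $(y,\lambda)=(0,0)$ is feasible, and a feasible
pair with $\lambda>0$ gives the solution $y/\lambda$ of the original system. So
the dual value is attained, and it is $1$ or $0$ according as that system is
solvable or not. Every finite subsystem permits $\lambda=1$. As in the proof of
Proposition \ref{p-gap}, the primal value is $1$ and is attained.
\hfill$\square$

\medskip To sum up, already in the plane no algorithm distinguishes the
translation invariant programs without a gap from those having the two values of
Gale's example. In three or more dimensions, Theorems \ref{t-sets} and
\ref{t-gap} describe exactly which sets of feasible parameters occur, and which
gap functions occur over primal value zero. We do not know whether these two
theorems also hold for $d=2$.

\end{document}
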